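\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Orth}{\mathrm{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\blkdiag}{blkdiag}

\title{The number of nodes needed to reconstruct a second-order network without proportional damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A second-order model of order $r$ with proportional damping can be turned into a diffusively coupled network on $r$ nodes by a change of coordinates. We ask whether extra nodes can replace the assumption on the damping, and how many are needed. If the damping and stiffness matrices have condition numbers at most $\kappa$, the model is the restriction to an invariant subspace of a network of at most $(66r^3\kappa)^r$ unit masses. This is close to optimal. For $r^{\varphi}\le\kappa\le 2^r$, where $\varphi=2^{O(\log^*r)}$, some models need $\kappa^{r/\varphi}$ nodes. Without a bound on $\kappa$, some need $2^{cr^2}$ nodes, and such models arise by Galerkin projection of a chain of only $2r$ masses. The lower bounds allow unequal masses and negative self-loops. They also apply to networks that only approximate the collocated response of the model, uniformly in the damping gain.
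\end{abstract}

\noindent\textit{Keywords:} second-order networks, diffusive coupling, non-proportional damping, graph reconstruction, products of projections.

\section{Introduction}

Mass-spring-damper systems, linearized power grids and many electrical circuits are described by a damping matrix and a stiffness matrix, each of which is a graph Laplacian plus a non-negative diagonal. Projection-based model reduction keeps both matrices positive definite but destroys their sign pattern. To read the reduced model as a network again, one has to restore the two sign patterns at the same time.

Clustering methods \cite{ishizaki,cks} avoid this task by admitting only projections that merge nodes. A second approach reduces first and reconstructs a graph afterwards. For first-order networks, Cheng, Scherpen and Besselink \cite{csb} do so by building a Laplacian with a prescribed spectrum. Yu, Cheng, Scherpen and Xiong \cite{ycsx} extend this approach to second-order networks. Their reduction step allows any damping, but their reconstruction step needs proportional damping, an assumption that they call essential. The same assumption underlies the synthesis of elastodynamic networks in \cite{gondolo}. Two related questions have been studied elsewhere. Bringewatt and Brady \cite{bb} give obstructions to making the off-diagonal entries of several Hermitian matrices non-positive by one unitary transformation, with the dimension held fixed. Aznagulov \cite{azn} counts the states that a single reversible Markov generator needs to carry two prescribed modes under a geometric constraint. We know of no earlier bound on the size of a stable network that contains a given non-commuting pair of damping and stiffness matrices.

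We determine the worst-case size up to a very slowly growing factor in the exponent, over a wide range of condition numbers. Proportional damping turns out to be unnecessary for a reconstruction to exist. Without it, however, the smallest reconstruction of a reduced model can be superexponentially larger than the network that was reduced.

The lower bound uses an idea of Paszkiewicz \cite{pasz}, developed by Kopeck\'a and M\"uller \cite{km} and Kopeck\'a and Paszkiewicz \cite{kp}: long products of a few orthogonal projections can turn a vector while hardly shortening it. The construction in \cite[Lemma 2.1]{kp} uses of the order of $1/\varepsilon$ dimensions to turn one vector with error $\varepsilon$. We need to approximate every orthogonal transformation of $\R^m$, in a dimension of order $m+\log(1/\varepsilon)$, with control of the condition numbers. This is the main technical contribution.

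Section~\ref{sec:prob} states the problem. Section~\ref{sec:main} gives the construction and the lower bound, Section~\ref{sec:ex} treats a family of models of order two, and Section~\ref{sec:con} concludes. The lower bound is proved in Appendix~A.

\medskip\noindent
\textit{Notation:} We write $\|\cdot\|$ for the Euclidean and the spectral norm. A contraction is a matrix of norm at most one. The vector of all ones is $\one$, the orthogonal group is $\Orth(m)$, and $P_L$ is the orthogonal projection onto a subspace $L$. Inequalities between symmetric matrices refer to the semidefinite order. Logarithms have base two, and $\log^*r$ is the number of times the logarithm must be applied to $r$ to reach a value at most one.

\section{Preliminaries \& problem formulation}\label{sec:prob}

A \emph{Stieltjes matrix} is a symmetric positive definite matrix with non-positive off-diagonal entries. Its inverse is entrywise non-negative \cite[Ch.~6]{bp}. A \emph{network matrix} is a Stieltjes matrix with non-negative row sums, that is, a positive definite sum of a Laplacian and a non-negative diagonal matrix of self-loops. Consider a model and a network,
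\begin{align*}
\Sigma_r:&\quad \ddot x+D\dot x+Kx=Fu, & y&=Hx,\\
\Sigma_N:&\quad \ddot z+\cD\dot z+\cK z=\mathcal Fu, & y&=\mathcal Hz,
\end{align*}
where $D,K\in\R^{r\times r}$ are symmetric positive definite and $\cD,\cK\in\R^{N\times N}$ are network matrices. We say that the network \emph{reconstructs} $(D,K)$ if some $U\in\R^{N\times r}$ satisfies
\begin{equation}\label{eq:rec}
U^\top U=I,\qquad \cD U=UD,\qquad \cK U=UK.
\end{equation}
With $\mathcal F=UF$ and $\mathcal H=HU^\top$, the map $z=Ux$ then preserves trajectories, outputs, stored energy and dissipated power, for all $F$ and $H$. The case $N=r$ is the transformation used in \cite{ycsx}.

\begin{problem}\label{prob}
Let $\nu(D,K)$ be the least number of nodes of a network that reconstructs $(D,K)$. Is it always finite? How large is its supremum $\bar\nu(r,\kappa)$ over the models of order $r$ in which $D$ and $K$ have condition numbers at most $\kappa$?
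\end{problem}

Commuting matrices can be diagonalized together, so $\nu(D,K)=r$ for proportional damping.

Condition \eqref{eq:rec} has an input-output meaning. Suppose that every coordinate of the model is both forced and measured, and that all dampers are scaled by a common gain $\gamma>0$, such as a viscosity or the velocity gain of a consensus protocol. Put
\[
Q_\gamma(s)=s^2I+s\gamma D+K,\qquad \cQ_\gamma(s)=s^2I+s\gamma\cD+\cK .
\]

\begin{lemma}\label{lem:io}
Let $U\in\R^{N\times r}$. If \eqref{eq:rec} holds, then
\begin{equation}\label{eq:io}
U^\top\cQ_\gamma(s)^{-1}U=Q_\gamma(s)^{-1}
\end{equation}
for every $\gamma$. Conversely, \eqref{eq:rec} holds if \eqref{eq:io} holds for two different gains, or for one gain at which $\det\cQ_\gamma$ has only simple roots.
\end{lemma}

\begin{proof}
The first claim follows from $\cQ_\gamma U=UQ_\gamma$. For the converse, expanding \eqref{eq:io} at $s=\infty$ gives
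\[
U^\top U=I,\qquad U^\top\cD U=D,\qquad U^\top\cK U-K=\gamma^2(U^\top\cD^2U-D^2).
\]
If this holds for two gains, then $U^\top\cK U=K$. The matrix $Y=\cQ_\gamma U-UQ_\gamma$ then satisfies $Y^\top\cQ_\gamma^{-1}Y=U^\top\cQ_\gamma U-Q_\gamma=0$. Hence $Y(s)=0$ for all $s>0$, which gives \eqref{eq:rec}.

In the second case, let $X=\cQ_\gamma^{-1}UQ_\gamma$, so that $U^\top X=I$. At a simple root $s_0$, the residue of $\cQ_\gamma^{-1}$ is $vv^\top$ for some complex vector $v$. Since $U^\top X$ has no pole, $(U^\top v)(v^\top UQ_\gamma(s_0))=0$. Whichever factor vanishes, $v^\top UQ_\gamma(s_0)=0$, so $X$ has no pole at $s_0$. As $X(\infty)=U$, we get $X\equiv U$, and \eqref{eq:rec} follows.
\end{proof}

The lower bound will be proved for a relaxed problem. Let $\nu_\delta(D,K)$ be the least $N$ for which there are Stieltjes matrices $\cD,\cK$ and any $U\in\R^{N\times r}$ with
\[
s^2\,\|U^\top\cQ_\gamma(s)^{-1}U-Q_\gamma(s)^{-1}\|\le\delta\qquad\text{for all } s,\gamma>0.
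\]
This holds, for instance, if the force-to-acceleration maps differ by at most $\delta$ in the $\mathcal H_\infty$ norm for every gain. With $\alpha=1/s^2$ and $\beta=\gamma/s$, the condition reads
\begin{equation}\label{eq:approx}
\|U^\top(I+\alpha\cK+\beta\cD)^{-1}U-(I+\alpha K+\beta D)^{-1}\|\le\delta\qquad\text{for all }\alpha,\beta>0.
\end{equation}
Clearly $\nu_\delta\le\nu$. Stieltjes matrices allow negative self-loops. They also cover any positive diagonal mass matrix $M$, through $M^{-1/2}\cD M^{-1/2}$ and $M^{-1/2}\cK M^{-1/2}$.

\section{Main Results}\label{sec:main}

We first construct a network for every model, and then show that its size cannot be reduced much.

\subsection{Reconstruction for arbitrary damping}

The construction places the nodes on the unit sphere of $\R^r$, builds Laplacians that satisfy \eqref{eq:rec} approximately, and removes the error. Since $D$ and $K$ can be scaled separately in \eqref{eq:rec}, we may assume that both spectra lie in $[1,\kappa]$.

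\begin{algo}\label{alg}
Let $r\ge2$, $\eta=1/(16r^2\kappa)$, $q=\lceil2\sqrt r/\eta\rceil$ and $N_0=2r^{1+r/2}q^{r-1}/\eta$.
\begin{enumerate}
\item Divide each facet of $[-1,1]^r$ into $q^{r-1}$ equal cubes. Project the cubes and their centres radially onto the unit sphere, obtaining cells $S_a$ and points $x_a\in S_a$. Let $\mu_a$ be the normalized area of $S_a$.
\item Create $n_a=\lceil N_0\mu_a\rceil$ nodes of type $a$, and let $N=\sum_an_a$. Let $X\in\R^{N\times r}$ have the row $x_a^\top$ at each node of type $a$. Put $U=\sqrt{r/N}\,X$.
\item For $A\in\{D,K\}$, let $T=I-(A-I)/\kappa$. Replace the eigenvalues of $T$ by random signs with the same means. This gives a random symmetric orthogonal matrix $O$ with mean $T$. For $\xi$ uniform on the sphere and independent of $O$, put $p_{ab}=\Pr(\xi\in S_a,\ O\xi\in S_b)$. Let $L$ be the Laplacian with weight $\kappa N_0p_{ab}/(n_an_b)$ between any two nodes of different types $a$ and $b$.
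\item Put $E=LX-X(A-I)$ and
\[
Z=\frac rN(EX^\top+XE^\top)-\frac{r^2}{N^2}X(X^\top E)X^\top,\qquad
\mathcal A=L-Z+I-\frac{\one\one^\top}{2N}.
\]
Return $\cD=\mathcal A$ for $A=D$, and $\cK=\mathcal A$ for $A=K$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg} returns a connected network that reconstructs $(D,K)$, and
\[
\bar\nu(r,\kappa)\le(66\,r^3\kappa)^r .
\]
\end{theorem}

\begin{proof}
Radial projection from outside the unit ball does not increase distances, so each cell has diameter at most $\eta$. The Jacobian of the projection at a point $z$ of a facet is $\|z\|^{-r}\in[r^{-r/2},1]$. Hence $\mu_a\ge r^{-r/2}/(2rq^{r-1})$, that is, $N_0\mu_a\ge1/\eta$. It follows that $\rho_a:=N_0\mu_a/n_a\in[1-\eta,1]$. Since $q\le33r^{5/2}\kappa$,
\[
N\le2N_0\le2\sqrt r\,(33r^3\kappa)^r\le(66r^3\kappa)^r .
\]
The multiset of rows of $X$ is invariant under signed permutations of the coordinates. Therefore $X^\top\one=0$ and $X^\top X=(N/r)I$, so $U^\top U=I$.

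Each value of $O$ is an area-preserving involution, so $p_{ab}=p_{ba}$ and $L$ is well defined. If $\xi\in S_a$ and $O\xi\in S_b$, then $\|x_b-Ox_a\|\le2\eta$. Thus $\bar x_a=\sum_bp_{ab}x_b/\mu_a$ is within $2\eta$ of $Tx_a$. The row of $LX$ at a node of type $a$ is $\kappa\rho_a(x_a-\bar x_a)^\top$. Since $A-I=\kappa(I-T)$ and $0\le T\le I$, every row of $E$ has norm at most $3\kappa\eta$.

The matrix $X^\top E=X^\top LX-(N/r)(A-I)$ is symmetric, and $E^\top\one=0$. Consequently $Z$ is symmetric, $ZX=E$, $Z\one=0$, and
\[
|Z_{ij}|\le\frac{(2r+r^2)\,3\kappa\eta}{N}\le\frac3{8N}.
\]
So $\mathcal AX=XA$, all off-diagonal entries of $\mathcal A$ are negative, and $\mathcal A\one=\frac12\one$. Hence $\mathcal A$ is $\frac12I$ plus the Laplacian of a complete weighted graph.
\end{proof}

\subsection{A nearly matching lower bound}

\begin{theorem}\label{thm:lower}
There are absolute constants $C>1$ and $c>0$ such that the following holds for all sufficiently large $r$, with $\varphi(r)=C^{\log^*r}$.
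\begin{enumerate}
\item[(a)] If $r^{\varphi(r)}\le\kappa\le2^r$, there is a model of order $r$ with condition numbers at most $\kappa$ and $\nu_{1/\kappa}(D,K)\ge\kappa^{r/\varphi(r)}$. In this range, therefore,
\[
\kappa^{\,r/\varphi(r)}\ \le\ \bar\nu(r,\kappa)\ \le\ \kappa^{2r}.
\]
\item[(b)] If $2^{-r}\le\delta\le r^{-C}$, there is a model of order $r$ with $\nu_\delta(D,K)\ge\delta^{-cr}$. In particular, some model of order $r$ has $\nu(D,K)\ge2^{cr^2}$.
\end{enumerate}
\end{theorem}

Appendix~A contains the proof, in which the models are given explicitly. The factor $\varphi$ grows more slowly than any fixed iterate of the logarithm.

The mechanism is as follows. The resolvents $(I+\alpha\cK+\beta\cD)^{-1}$ of a network are entrywise non-negative contractions, and so are their products. We design $D$ and $K$ so that products of their resolvents approximate every orthogonal transformation of a large subspace. Non-negative matrices can imitate this only if the nodes, viewed as vectors in that subspace, point in very many directions.

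The hard models can be produced by model reduction from the simplest networks.

\begin{corollary}\label{cor:chain}
For all large $r$ there are a network $(\cD_0,\cK_0)$ on a path with $2r$ nodes and a matrix $W\in\R^{2r\times r}$ with $W^\top W=I$ such that
\[
\nu(W^\top\cD_0W,\ W^\top\cK_0W)\ge2^{cr^2}.
\]
\end{corollary}

\begin{proof}
Take $(D,K)$ from Theorem~\ref{thm:lower}(b) with $\delta=2^{-r}$. Write $D=O_1\Lambda_1O_1^\top$ and $K=O_2\Lambda_2O_2^\top$ with $O_i$ orthogonal and $\Lambda_i$ diagonal. Let $L$ be the Laplacian of the path, let $\tau>0$, and put
\[
W=\frac1{\sqrt2}\begin{bmatrix}O_1^\top\\O_2^\top\end{bmatrix},\qquad
\begin{aligned}
\cD_0&=\blkdiag(2\Lambda_1,0)+\tau(I+L),\\
\cK_0&=\blkdiag(0,2\Lambda_2)+\tau(I+L).
\end{aligned}
\]
For small $\tau$, the projected matrices $D',K'$ satisfy $D\le D'\le(1+\delta)D$ and $K\le K'\le(1+\delta)K$. For all $\alpha,\beta>0$, the resolvents $R$ and $R'$ of the two models then satisfy $R/(1+\delta)\le R'\le R\le I$. So every reconstruction of $(D',K')$ satisfies \eqref{eq:approx} for $(D,K)$, and $\nu(D',K')\ge\nu_\delta(D,K)$.
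\end{proof}

\begin{remark}
Mild ill-conditioning already excludes a polynomial number of nodes. Apply part (a) at the order $r_0=\lfloor\log r\rfloor$ with $\kappa=r_0^{\varphi(r_0)}$, and append decoupled coordinates. The resulting model of order $r$ has condition numbers at most $(\log r)^{\varphi(r)}$ and needs $r_0^{r_0}=r^{\Omega(\log\log r)}$ nodes.
\end{remark}

\begin{remark}
The cost comes from requiring the network to be stable. Write a symmetric matrix as $A=A_0+A_+$, where $A_+$ holds the positive off-diagonal entries. Gremban's doubling \cite{gremban}, $\bigl[\begin{smallmatrix}A_0&-A_+\\-A_+&A_0\end{smallmatrix}\bigr]$, has the right sign pattern and acts as $A$ on the vectors $(x,-x)$. So $2r$ nodes would always suffice if $\cD$ and $\cK$ were allowed to be indefinite.
\end{remark}

\section{Illustrative Example}\label{sec:ex}

Let $a,b\in\R^2$ be unit vectors at an angle $\vartheta$, and let
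\[
D=I+\tau aa^\top,\qquad K=I+\tau bb^\top,\qquad\tau>0 .
\]

\emph{For $\vartheta=\pi/3$ and large $\tau$, exactly three nodes are needed.} Ground each of three masses by a unit spring and a unit damper. Add a damper of weight $\tau/2$ between nodes $1$ and $2$, and a spring of the same weight between nodes $2$ and $3$. The vectors $(1,-1,0)$ and $(0,-1,1)$ form the angle $\pi/3$, so this network acts on $\one^\perp$ as $(D,K)$. On two nodes, $I+\tau vv^\top$ is a network matrix only if $v_1v_2\le0$ and $v_i(v_1+v_2)\ge-1/\tau$ for $i=1,2$. As $\tau\to\infty$, such unit vectors $v$ approach the lines through $(1,0)$, $(0,1)$ and $(1,-1)$. No two of these lines form the angle $\pi/3$.

\emph{For $\vartheta=1$, the number $\nu(D,K)$ tends to infinity with $\tau$.} Otherwise, some fixed $N$ suffices along a sequence $\tau\to\infty$. Pass to a subsequence along which $U$ and $(I+\tau^{-1/2}\cD)^{-1}$ converge, and call the limits $U$ and $R$. Then $0\le R\le I$, the entries of $R$ are non-negative, its row sums are at most one, and $RU=U(I-aa^\top)$. The orthogonal projection $E=\lim_nR^n$ has the same properties. By the Perron--Frobenius theorem, each non-zero irreducible block of $E$ is $vv^\top$ for a positive unit vector $v$. The bound on the row sums forces $v$ to be constant, so $E$ is rational. In the same way, $\cK$ gives a rational matrix $E'$ with $E'U=U(I-bb^\top)$. Then $\cos^2\vartheta$ is an eigenvalue of $EE'$, which is impossible because $\cos 1$ is transcendental.

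Thus, for unit masses, the dependence on $\kappa$ in Theorem~\ref{thm:upper} cannot be removed even when $r=2$.

\section{Conclusion}\label{sec:con}

Every second-order model with positive definite damping and stiffness is the restriction of a diffusively coupled network to an invariant subspace. In the range of Theorem~\ref{thm:lower}(a), the logarithm of the worst-case number of nodes is $r\log\kappa$, up to a factor $2^{O(\log^*r)}$. A method that reduces first and reconstructs afterwards therefore needs some restriction on the damping or on the projection.

The lower bounds are asymptotic, and their constants are large. We do not know whether the factor $2^{O(\log^*r)}$ is necessary, or whether polynomially many nodes suffice for fixed $\kappa$. The bounds do not exclude smaller networks that match a transfer function at one fixed gain by using non-collocated inputs and outputs or by cancelling repeated poles.

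\section*{Appendix A. Proof of Theorem~\ref{thm:lower}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{A.1\quad Counting nodes}

\begin{lemma}\label{lem:count}
Let $m\ge2$, $0<\varepsilon<\frac12$, and let $V\in\R^{N\times m}$ satisfy $V^\top V=I$. Suppose that for every $O\in\Orth(m)$ there is an entrywise non-negative contraction $W$ with $\|WV-VO\|\le\varepsilon$. Then $N\ge(2\varepsilon)^{-(m-1)/4}$.
\end{lemma}

\begin{proof}
Let $v_i^\top$ be the rows of $V$. Then
\[
\sum_{i,j}W_{ij}\langle O^\top v_i,v_j\rangle=\tr\bigl((VO)^\top WV\bigr)\ge(1-\varepsilon)m,
\qquad
\sum_{i,j}W_{ij}\|v_i\|\|v_j\|\le\sum_i\|v_i\|^2=m .
\]
So for every $O$ there are non-zero $v_i,v_j$ such that the angle between $O^\top v_i$ and $v_j$ is at most $\vartheta=\arccos(1-\varepsilon)$. For a fixed pair and a uniformly random $O$, the probability of this event is the normalized area of a spherical cap, which is at most $\sin^{m-1}\vartheta\le(2\varepsilon)^{(m-1)/2}$. There are at most $N^2$ pairs.
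\end{proof}

\subsection*{A.2\quad Generating the orthogonal group by projections}

An \emph{arrangement} is a list $L_1,\dots,L_k$ of subspaces of $\R^d$. Its \emph{size} is $d+k+\sum_i\codim L_i$. The letter $J$ always denotes the inclusion of a coordinate space as the leading coordinates of a larger one. Let $\cT$ be a set of $m\times m$ contractions, with $m\le d$. The arrangement \emph{$(\ell,\varepsilon)$-generates} $\cT$ if for each $T\in\cT$ there is a product $W$ of at most $\ell$ factors from $\{P_{L_1},\dots,P_{L_k}\}$ with $\|WJ-JT\|\le\varepsilon$.

We use two elementary facts. First, for contractions $W_i,T_i$ and any $X$, telescoping gives
\begin{equation}\label{eq:tel}
\|W_\ell\cdots W_1X-XT_\ell\cdots T_1\|\le\sum_i\|W_iX-XT_i\| .
\end{equation}
So if one arrangement $(\ell,\varepsilon)$-generates $\cT$, and a second $(\ell',\varepsilon')$-generates the projections of the first, then the second $(\ell\ell',\varepsilon+\ell\varepsilon')$-generates $\cT$. Second, if $\Phi h=(h,\Psi h)$ with $\Psi$ linear, then for every subspace $L$,
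\begin{equation}\label{eq:graph}
\|P_{\Phi(L)}J-JP_L\|\le\|\Psi\| .
\end{equation}
Indeed, both terms vanish on $L^\perp$, and for $h\in L$ the difference has norm $\dist(Jh,\Phi(L))\le\|\Psi h\|$.

The next lemma obtains up to $2^t$ projections from $2t$ subspaces. Tilting a subspace slightly into auxiliary coordinates, and then approaching an intersection by alternating projections, is the device of \cite{pasz,km,kp}. Here the auxiliary coordinates are shared among all the target projections.

\begin{lemma}\label{lem:chain}
Let $B_i^0,B_i^1\in\R^{d_i\times d_{i-1}}$, $1\le i\le t$, be contractions, and let $\lambda\ge\max\{t,4\}$ be an integer. For $w\in\{0,1\}^t$, put $B_w=B_t^{w_t}\cdots B_1^{w_1}$. Let $\cT$ consist of the projections onto $\ker B_w$ for those $w$ for which all non-zero singular values of $B_w$ are at least $1/\lambda$. Then some arrangement of $2t$ subspaces, of size at most $d_0+2t+3\sum_{i=1}^td_i$, $(\lambda^{15},1/\lambda)$-generates $\cT$.
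\end{lemma}

\begin{proof}
Use the vectors $z=(h,y_1,\dots,y_{t-1})$ with $h\in\R^{d_0}$ and $y_i\in\R^{d_i}$. Put $\theta=\lambda^{-2}$, $y_0=\theta h$ and $y_t=0$. The subspaces are
\[
L_i^e=\{z:\ y_i=B_i^ey_{i-1}\},\qquad 1\le i\le t,\quad e\in\{0,1\}.
\]
Since $\codim L_i^e\le d_i$, the size is as claimed.

Fix $w$ as in the definition of $\cT$, and drop the superscripts $w_i$. Define
\[
\Phi h=(h,\ \theta B_1h,\ \dots,\ \theta B_{t-1}\cdots B_1h).
\]
Then $\|\Phi\|\le2$ and $\Gamma:=\bigcap_iL_i=\Phi(\ker B_w)$. By \eqref{eq:graph},
\begin{equation}\label{eq:tilt}
\|P_\Gamma J-JP_{\ker B_w}\|\le\theta\sqrt t\le1/(2\lambda).
\end{equation}
For any $z$, let $\rho=\sum_i\|y_i-B_iy_{i-1}\|$, so that $\rho\le2\sum_i\dist(z,L_i)$. Telescoping gives $\|y_i-\theta B_i\cdots B_1h\|\le\rho$ for all $i\le t$. Hence $\|z-\Phi h\|\le t\rho$ and $\theta\|B_wh\|\le\rho$. The latter gives $\dist(h,\ker B_w)\le\lambda^3\rho$, and so
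\[
\dist(z,\Gamma)\le t\rho+2\lambda^3\rho\le3\lambda^3\rho .
\]

The usual argument for cyclic projections now applies. The product $S=P_{L_t}\cdots P_{L_1}$ fixes $\Gamma$ pointwise and leaves $\Gamma^\perp$ invariant. Let $z\in\Gamma^\perp$ and $\Delta=(\|z\|^2-\|Sz\|^2)^{1/2}$. The squared lengths of the $t$ successive projection steps add up to $\Delta^2$, so $\dist(z,L_i)\le\sqrt t\,\Delta$ for each $i$. Therefore $\rho\le2t^{3/2}\Delta\le\lambda^2\Delta$ and $\|z\|\le\lambda^6\Delta$. This means that $\|Sz\|^2\le(1-\lambda^{-12})\|z\|^2$. For $n=2\lambda^{13}$ we get $\|S^n-P_\Gamma\|\le e^{-\lambda}\le1/(2\lambda)$. The product $S^n$ has $tn\le\lambda^{15}$ factors, and \eqref{eq:tilt} completes the proof.
\end{proof}

\begin{lemma}\label{lem:group}
Let $b\ge5$ and $2\le m\le2^b$ be integers. Some arrangement of at most $20b$ subspaces, of size at most $7m+102b$, $(2^{126b},\,10\cdot4^{-b})$-generates $\Orth(m)$.
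\end{lemma}

\begin{proof}
Let $n=4b$ and $q=2^n$. Append a basis vector $e_0$ to the basis $e_1,\dots,e_m$ of $\R^m$. Consider the hyperplanes of $\R^{m+1}$ with the normals
\begin{equation}\label{eq:normals}
\cos\phi\;e_0+\sin\phi\;u,\qquad u=\cos\psi\;e_1+\sin\psi\;e_j,
\end{equation}
where $2\le j\le m$ and $\phi,\psi\in\{0,\pi/q,\dots,(q-1)\pi/q\}$.

\emph{The hyperplanes generate $\Orth(m)$.} Fix $u$, and project successively onto the hyperplanes with $\phi=\pi/q,2\pi/q,\dots,\pi$. The last of these is the hyperplane with $\phi=0$. The product fixes every vector orthogonal to $e_0$ and $u$, and it maps $u$ to $-\cos^q(\pi/q)\,u$. On $\R^m$ it is therefore within $5/q$ of the reflection $I-2uu^\top$. Rounding an arbitrary angle $\psi$ to the grid, modulo $\pi$, changes this reflection by at most $\pi/q$. So every reflection whose normal lies in one of the planes $\operatorname{span}(e_1,e_j)$ is obtained with $q$ factors and error at most $9/q$.

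Any unit vector can be mapped to $e_1$ by at most $m-1$ such reflections, and then to $e_m$ by one more. Applying this to the last column and continuing in the first $m-1$ coordinates, we write any element of $\Orth(m)$ as a product of at most $m^2$ such reflections. Thus the hyperplanes $(2^{6b},\,9\cdot4^{-b})$-generate $\Orth(m)$.

\emph{The hyperplanes have the form required by Lemma~\ref{lem:chain}.} Let $p=\lceil\log(m-1)\rceil\le b$. Given $h\in\R^{m+1}$, pad the list $(h_2,\dots,h_m)$ with zeros to the length $2^p<2m$. Apply the following maps, each of which involves one binary choice.
\begin{itemize}
\item Each of the first $p$ maps keeps $h_0$, $h_1$ and one half of the current list. The result is $(h_0,h_1,h_j)$, for any desired $j$.
\item The $i$th of the next $n$ maps rotates the last two coordinates by $0$ or $\pi2^{-i}$.
\item The $i$th of the next $n$ maps rotates the first two coordinates by $0$ or $\pi2^{-i}$.
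\item The last map returns the first coordinate, for either choice.
\end{itemize}
These maps are contractions, and every unit vector \eqref{eq:normals} occurs as some $B_w^\top$. Here $t=p+2n+1\le10b$, $d_0=m+1$ and $\sum_{i\ge1}d_i\le2m+27b$. Apply Lemma~\ref{lem:chain} with $\lambda=2^{8b}$, and combine the two parts by \eqref{eq:tel}.
\end{proof}

The condition numbers of our model will be exponential in the number of subspaces. The next lemma reduces that number.

\begin{lemma}\label{lem:compress}
Suppose that an arrangement of $k$ subspaces and size $\sigma$ $(\ell,\varepsilon)$-generates $\cT$, where $\ell\ge\max\{k,2\}$ is an integer. Then some arrangement of $2\lceil\log k\rceil+2$ subspaces and size at most $26\sigma$ $(\ell^{47},\varepsilon+1/\ell)$-generates $\cT$.
\end{lemma}

\begin{proof}
Let the subspaces be $L_1,\dots,L_k\subseteq\R^d$, and put $g=\lceil\sigma/k\rceil\le2\sigma/k$. Split an orthonormal basis of each $L_i^\perp$ into $\lceil\codim L_i/g\rceil\le k$ groups of at most $g$ vectors. Then $P_{L_i}$ is the product of the projections onto the orthogonal complements of its groups. There are at most $k+\sigma/g\le2k$ groups in all.

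Let $t=\lceil\log k\rceil+1$, so that $t\le k$ and $2k\le2^t<4k$. Write each group as the rows of a $g\times d$ matrix, padding with zero rows. Add zero matrices to obtain a family $G_w$ indexed by $w\in\{0,1\}^t$. Let $B_1^e$ be $2^{-t/2}$ times the vertical stack of the $G_w$ with $w_1=e$. For $i\ge2$, let $B_i^e$ keep those remaining blocks whose index has $w_i=e$. These matrices are contractions, $B_w=2^{-t/2}G_w$, and $\sum_{i\ge1}d_i<2^tg\le8\sigma$.

Apply Lemma~\ref{lem:chain} with $\lambda=\ell^3\ge4k$. The new size is at most $d+2t+24\sigma\le26\sigma$. A product of $\ell$ old projections is a product of at most $\ell^2$ projections onto kernels $\ker G_w$. By \eqref{eq:tel}, it is reproduced by at most $\ell^2\lambda^{15}=\ell^{47}$ new projections, with error at most $\ell^2/\lambda=1/\ell$.
\end{proof}

\subsection*{A.3\quad Encoding an arrangement in two matrices}

\begin{lemma}\label{lem:two}
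Let $L_1,\dots,L_k\subseteq\R^d$ be an arrangement of size $\sigma$, and let $\lambda\ge\max\{k,6\}$. There is a model $(D,K)$ of order at most $\sigma$, with condition numbers at most $\lambda^{16(k+1)}$, that has the following property. For each $j$ there are $\alpha_j,\beta_j>0$ and an orthogonal projection $\Pi_j$ with
\[
\|(I+\alpha_jK+\beta_jD)^{-1}-\Pi_j\|\le\lambda^{-2},\qquad \|\Pi_jJ-JP_{L_j}\|\le\lambda^{-1}.
\]
\end{lemma}

\begin{proof}
Let the rows of $G_i$ be an orthonormal basis of $L_i^\perp$. Put $\theta=\lambda^{-2}$ and $\omega=\lambda^8$. For $z=(h,y_1,\dots,y_k)$ with $h\in\R^d$ and $y_i\in\R^{\codim L_i}$, define
\begin{align*}
z^\top Kz&=\|z\|^2+\sum_{i=1}^k\omega^{2i}\|y_i\|^2,\\
z^\top Dz&=\omega^{-2k-2}\|z\|^2+\sum_{i=1}^k\omega^{-2i}\|y_i-\theta G_ih\|^2 .
\end{align*}
The spectra lie in $[1,1+\omega^{2k}]$ and $[\omega^{-2k-2},1]$, which bounds the condition numbers.

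Take $\alpha_j=\omega^{1-2j}$ and $\beta_j=\omega^{1+2j}$. In the form $\alpha_jK+\beta_jD$, the terms $\|y_i\|^2$ with $i\ge j$ and the terms $\|y_i-\theta G_ih\|^2$ with $i\le j$ have weights at least $\omega$. Let $A$ be the matrix of the sum of these weighted terms. All other terms have weights at most $1/\omega$, so $\|\alpha_jK+\beta_jD-A\|\le2k/\omega$.

Only the index $j$ occurs in both families of heavy terms. Hence $\ker A=\Phi(L_j)$, where
\[
\Phi h=(h,\ \theta G_1h,\ \dots,\ \theta G_{j-1}h,\ 0,\ \dots,\ 0).
\]
Let $\Pi_j=P_{\ker A}$. The second claimed inequality follows from \eqref{eq:graph}.

If $z^\top Az=\omega\rho^2$ with $\rho\ge0$, then $\|z-\Phi h\|\le\rho$ and $\dist(h,L_j)=\|G_jh\|\le2\rho/\theta$. Since $\|\Phi\|\le2$, we get $\dist(z,\ker A)\le5\rho/\theta$. So the non-zero eigenvalues of $A$ are at least $\omega\theta^2/25=\lambda^4/25$. By the resolvent identity,
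\[
\|(I+\alpha_jK+\beta_jD)^{-1}-\Pi_j\|\le\frac{2k}\omega+\|(I+A)^{-1}-\Pi_j\|\le\frac2{\lambda^7}+\frac{25}{\lambda^4}\le\frac1{\lambda^2}.\qedhere
\]
\end{proof}

\subsection*{A.4\quad Completion of the proof}

Let $b\ge5$, $2\le m\le2^b$ and $n\ge0$ be integers. Start from Lemma~\ref{lem:group} and apply Lemma~\ref{lem:compress} $n$ times. We obtain an arrangement $L_1,\dots,L_k$ of size $\sigma$ that $(\ell,\varepsilon)$-generates $\Orth(m)$, where
\[
\sigma\le26^n(7m+102b),\qquad \ell=2^{126\cdot47^nb},\qquad \varepsilon\le10\cdot4^{-b}+2\cdot2^{-126b}.
\]
Let $(D,K)$ be the model of Lemma~\ref{lem:two} with $\lambda=\ell^2$. Its order is at most $\sigma$, and its condition numbers are at most $\ell^{32(k+1)}$. We claim that
\begin{equation}\label{eq:claim}
\nu_\delta(D,K)\ge2^{bm/8}\qquad\text{whenever }\delta\le\ell^{-4}.
\end{equation}

Let $\cD,\cK,U$ satisfy \eqref{eq:approx} with $\delta\le\ell^{-4}=\lambda^{-2}$. Letting $\alpha,\beta\to0$ gives $\|U^\top U-I\|\le\delta$. So $\tilde U=U(U^\top U)^{-1/2}$ has orthonormal columns and $\|\tilde U-U\|\le\delta$. The matrix $R_j=(I+\alpha_j\cK+\beta_j\cD)^{-1}$ is the inverse of a Stieltjes matrix, so it is entrywise non-negative. Also $0\le R_j\le I$. By \eqref{eq:approx} and Lemma~\ref{lem:two}, the matrix $E_j=\tilde U^\top R_j\tilde U-\Pi_j$ has norm at most $4\delta+\lambda^{-2}\le5\lambda^{-2}$. Using $R_j^2\le R_j$ and $\Pi_j^2=\Pi_j$, we find
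\[
(R_j\tilde U-\tilde U\Pi_j)^\top(R_j\tilde U-\tilde U\Pi_j)\le(I-\Pi_j)E_j(I-\Pi_j)-\Pi_jE_j\Pi_j\le5\lambda^{-2}I .
\]
Hence $\|R_j\tilde UJ-\tilde UJP_{L_j}\|\le4/\lambda$ for each $j$.

Let $V$ consist of the first $m$ columns of $\tilde U$. Given $O\in\Orth(m)$, take a product of at most $\ell$ projections $P_{L_j}$ that approximates $O$, and replace each $P_{L_j}$ by $R_j$. The result $W$ is an entrywise non-negative contraction. By \eqref{eq:tel},
\[
\|WV-VO\|\le\varepsilon+4/\ell\le11\cdot4^{-b}\le2^{-b-1}.
\]
Lemma~\ref{lem:count} gives $N\ge2^{b(m-1)/4}\ge2^{bm/8}$, which proves \eqref{eq:claim}.

It remains to choose the parameters. It suffices to find a model of order at most $r$, because we can append the diagonal blocks $\|D\|I$ and $\|K\|I$. This keeps the condition numbers and does not decrease $\nu_\delta$, since \eqref{eq:approx} passes to leading principal blocks.

\emph{Part (b).} Let $C\ge504$, and choose
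\[
n=0,\qquad b=\lfloor\log(1/\delta)/504\rfloor,\qquad m=\lfloor r/10\rfloor .
\]
Then $2^b\ge r/2\ge m$, $b\le r/504$, $\sigma\le r$ and $\delta\le\ell^{-4}$. For large $r$ we also have $b\ge5$ and $m\ge2$. So \eqref{eq:claim} gives $\nu_\delta\ge\delta^{-cr}$ with an absolute constant $c>0$.

\emph{Part (a).} The function $f(k)=2\lceil\log k\rceil+2$ is non-decreasing. It satisfies $f(k)<k$ for $k>10$, and $f(f(k))\le\log k$ for large $k$. So there is an $n=O(\log^*r)$ such that $n$ iterations of $f$ take $r$ to a value at most $10$. With this $n$, choose
\[
\chi=352\cdot126\cdot47^n,\qquad b=\lfloor(\log\kappa)/\chi\rfloor,\qquad m=\lfloor r/(10\cdot26^n)\rfloor .
\]
Fix $C$ so large that $\varphi(r)\ge320\cdot26^n\chi$ for all large $r$. From $\kappa\ge r^{\varphi(r)}$ we get $2^b\ge r/2\ge m$, and for large $r$ we have $b\ge5$ and $m\ge2$. From $\kappa\le2^r$ we get $\sigma\le r$ and $20b\le r$, and the latter gives $k\le10$. The condition numbers are therefore at most $\ell^{352}=2^{\chi b}\le\kappa$. In particular $1/\kappa\le\ell^{-4}$, and \eqref{eq:claim} gives
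\[
\log\nu_{1/\kappa}(D,K)\ge\frac{bm}8\ge\frac{r\log\kappa}{320\cdot26^n\chi}\ge\frac{r\log\kappa}{\varphi(r)} .
\]
The upper bound in (a) follows from Theorem~\ref{thm:upper}, since $66r^3\le\kappa$ in this range. \qed

\end{document}
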